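# MINIMALLY UNBALANCED HYPERGRAPHS: STRUCTURE, UNIVERSALITY AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Abstract · Introduction · Background · Structure · Compositions · Undecidability · Conclusion · References

## Abstract

We describe the zero-one matrices which are not balanced but become balanced when any column is deleted. Their columns record the moves of a game with two piles, subject to one further condition, namely that a specified submatrix is balanced. This condition is essential: every balanced matrix occurs inside a minimally unbalanced one, and the same holds for graphs.

We then show that it is undecidable whether a class given by finitely many forbidden induced subgraphs contains an unbalanced graph, even for classes of chordal graphs. In this sense balanced graphs have no list of minimal obstructions like the one for perfect graphs. The same undecidability holds for clique-perfection.

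## Introduction

Let $A$ be a zero-one matrix and $e$ a vector of ones. The set packing problem for $A$ has the relaxation

$$\text{(LP)}\qquad \max\ cx \quad\text{subject to}\quad Ax\le e,\quad 0\le x\le e .$$

**Definition:** $A$ is *perfect* if all basic feasible solutions of LP are integral, and *balanced* if all its submatrices are perfect. A graph is *balanced* if the matrix whose rows are its maximal cliques is balanced.

**Theorem 1** (Berge [2]): A zero-one matrix is balanced exactly when it has no square submatrix of odd order with two ones in each row and column.

**Definition:** An unbalanced matrix is *minimally unbalanced* if deleting any column makes it balanced. An unbalanced graph is *minimally unbalanced* if deleting any vertex makes it balanced.

Theorem 1 does not identify these objects, because it says nothing about the other rows that may accompany the odd submatrix. Carducci [9] proposed characterizing the minimally unbalanced matrices as a way to recognize balancedness. Polynomial recognition was later achieved by other means [11, 15]. The model for her proposal was the problem of minimal imperfection, which has since been settled.

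**Theorem 2** (Chudnovsky, Robertson, Seymour and Thomas [10]): The minimally imperfect graphs are the chordless odd cycles of length at least five and their complements.

No counterpart is known for balanced graphs. Bonomo, Durán, Lin and Szwarcfiter [5] found a family of forbidden induced subgraphs, but its members need not be minimal. Minimal lists are known within diamond-free graphs [1], some classes of circular-arc graphs [6], claw-free graphs, distance-hereditary graphs and a few other classes. See [8], where the general problem is recorded as open. The closest work to ours is that of Apollonio and Galluccio [1], who describe the diamond-free case by Dyck paths. The corresponding problem for clique-perfect graphs is also open [4, 8].

We prove three results. Theorem 3 characterizes all minimally unbalanced matrices by explicit rules together with the balancedness of one submatrix. Theorem 4 shows that every balanced matrix or graph is contained in a minimally unbalanced one. Theorem 5, the main result, shows that no algorithm can tell whether some minimally unbalanced graph avoids a given finite set of induced subgraphs. For minimally imperfect graphs, Theorem 2 answers that question at once.

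## Background

We regard the columns of a matrix as the vertices of a hypergraph $H$ and the rows as its edges. Two vertices are *adjacent* if some edge contains both. The *subhypergraph* on a vertex set $S$ has the edges $E\cap S$, and $H-x$ is the subhypergraph on the vertices other than $x$.

**Definition:** A *strong cycle* of length $k\ge3$ is a cyclic sequence $(x_1,E_1,\dots,x_k,E_k)$ of distinct vertices and edges with $E_i\cap\{x_1,\dots,x_k\}=\{x_i,x_{i+1}\}$ for all $i$.

By Theorem 1, $H$ is balanced exactly when it has no odd strong cycle. It is minimally unbalanced exactly when it has one, and every one passes through all the vertices. Repeated edges and edges with fewer than two vertices have no effect on these properties. We omit them when describing a minimally unbalanced hypergraph.

A strong cycle of a graph means a strong cycle of its hypergraph of maximal cliques. A maximal clique of an induced subgraph $G'$ of $G$ extends to a maximal clique of $G$ without gaining vertices of $G'$. So every strong cycle of $G'$ gives one of $G$ on the same vertices.

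The next lemma is classical (see [2]).

**Lemma 1:** Suppose $H$ has no strong cycle of length three. Then (a) pairwise intersecting edges have a common vertex, and (b) two or more pairwise adjacent vertices lie in a common edge.

**Proof:** Let $E_1,\dots,E_k$ be a minimal counterexample to (a), so $k\ge3$. For $i=1,2,3$ choose $x_i$ in all these edges except $E_i$. These three vertices form a strong cycle with $E_1,E_2,E_3$. Transposing the matrix gives (b). ∎

**Definition:** A hypergraph is *rimmed* if its vertices are the integers modulo an odd number $n\ge3$, every pair $\{i,i+1\}$ is an edge, and all other edges have at least three vertices. The pairs form the *rim*, and the other edges are *inner*. A *hub* is a vertex which lies in every inner edge.

A minimally unbalanced hypergraph is rimmed when its vertices are numbered along an odd strong cycle, since any additional two-element edge would close a shorter odd strong cycle. A strong cycle through all vertices cannot use an inner edge. Hence a rimmed hypergraph is minimally unbalanced if and only if the rim is its only odd strong cycle.

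## Structure

Let $H$ be rimmed, let $\mathcal R$ be its set of inner edges, and put $W_i=\{R\in\mathcal R: i\in R\}$. An *arc* is a path of the rim, possibly a single vertex. Its length is its number of rim edges.

**Definition:** Let $R,S$ be distinct inner edges. A *sector* of $R$ is an arc with two distinct ends in $R$ and no interior vertex in $R$. An *$RS$-link* is an arc from $R\setminus S$ to $S\setminus R$ with no interior vertex in $R\cup S$.

The existence of a hub in the next lemma goes back to Conforti and Rao [12]. The parity conditions appear in [1] for the diamond-free case.

**Lemma 2:** If $H$ is minimally unbalanced, then it has a hub, all sectors have odd length, and all links have even length.

**Proof:** An even sector of $R$ would form an odd strong cycle with $R$. So all sectors are odd. Since $n$ is odd, every inner edge has an odd number of vertices.

Suppose two inner edges $R,S$ are disjoint. Their vertices cut the rim into an even number of arcs, each a sector or an $RS$-link. The number of links is even, so the number of sectors is even, and the links have odd total length. Thus the number of odd links and the number of even links are both odd.

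Two disjoint links of different parity would form an odd strong cycle with $R$ and $S$. So every odd link shares an end with every even link. A link meets at most two others, so there is just one link of each parity. Their common end is then the only vertex of $R$ or of $S$, which is impossible.

Therefore the inner edges intersect pairwise. If $n\ge5$, Lemma 1 gives a hub, and if $n=3$ every vertex is a hub. Finally, an odd $RS$-link would form an odd strong cycle with $R$, $S$ and a hub. ∎

Now consider the following game. There is a left pile and a right pile, each made of *layers*, which are sets. At the start $\mathcal R$ is a single layer on the left, and the right pile is empty. A *move* lifts from the top of one pile some whole layers, together with any subset of the next layer. It places their union, as one layer, on top of the other pile. Empty moves are allowed and change nothing. Odd-numbered moves go from left to right, and even-numbered moves from right to left.

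**Definition:** A *two-pile word* is the sequence of sets moved in a game which ends with the right pile empty.

For example, $\{R\},\emptyset,\{S\},\{R,S\},\{S\},\emptyset,\{R\},\{R,S\}$ is a two-pile word. The fourth move erases the order of $R$ and $S$.

**Lemma 3:** Suppose $0$ is a hub. Then $W_1,\dots,W_{n-1}$ is a two-pile word if and only if all sectors are odd and all links are even.

**Proof:** The sectors of $R$ are all odd exactly when its vertices in $1,\dots,n-1$ are alternately odd and even, beginning with odd and ending with even. This says that $R$ is always moved from the pile it is on, and finishes on the left. Assume this holds for every $R$.

Let $t_i(R)$ be the largest vertex of $R$ in $0,\dots,i-1$. If the first $i-1$ moves are legal, the layers are the classes of edges with equal $t_i$. The parity of $t_i$ gives the pile, and larger values lie higher. So move $i$ is illegal exactly when there are $R,S$ with

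$$R\in W_i,\qquad S\notin W_i,\qquad t_i(S)>t_i(R),\qquad i-t_i(S)\ \text{odd}.$$

The first three conditions say that the arc from $t_i(S)$ to $i$ is an $RS$-link. No link contains $0$, so every link arises this way. The fourth condition says that the link is odd. ∎

**Definition:** A *ring* consists of distinct inner edges $R_1,\dots,R_k$, with $k\ge3$, and disjoint arcs $I_1,\dots,I_k$, indexed cyclically. Each $I_j$ is a common vertex of $R_j$ and $R_{j+1}$ or an $R_jR_{j+1}$-link, and it meets no other $R_l$. The ring is *odd* if $k$ is odd.

**Theorem 3:** A hypergraph $H$ is minimally unbalanced if and only if its vertices can be numbered so that

(i) $H$ is rimmed and $0$ is a hub,

(ii) $W_1,\dots,W_{n-1}$ is a two-pile word,

(iii) there is no odd ring.

When (i) and (ii) hold, (iii) is equivalent to the balancedness of $H-0$.

**Proof:** Lemmas 2 and 3 show that (i) and (ii) are necessary. Assume they hold, and consider a strong cycle with $k\ge1$ inner edges. Removing these edges leaves $k$ disjoint arcs.

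If $k=1$, the arc is a sector, so the cycle is even. If $k\ge2$, each arc is a single vertex or a link, so the length of the cycle has the parity of $k$. The strong cycles with $k\ge3$ are precisely those traced by rings. Hence the odd strong cycles other than the rim are the odd rings.

No arc of a ring contains a hub, and the rim does contain one. This proves the last statement. ∎

In some cases (iii) is automatic. Let $f(0),\dots,f(n-1)$ be nonnegative integers with $f(0)=f(n-1)=0$. Require $f(i)\ge f(i-1)$ for odd $i$, and $f(i)\le f(i-1)$ for even $i$. Step $i$ *crosses level* $t$ if exactly one of $f(i-1),f(i)$ is at least $t$. The *level hypergraph* of $f$ is the rimmed hypergraph with inner edges

$$R_t=\{0\}\cup\{i:\text{step } i \text{ crosses level } t\},\qquad 1\le t\le\max f .$$

**Proposition 1:** Every level hypergraph is minimally unbalanced. Conversely, a minimally unbalanced hypergraph is a level hypergraph if (a) no two inner edges share two vertices, or (b) every edge has at most four vertices.

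**Proof:** A level is crossed alternately upward at odd steps and downward at even steps, so sectors are odd. The two ends of a link cross their levels in the same direction, so links are even. In a ring, let $t$ be the highest level and $r<s$ the levels of its two neighbors. The arc joining $R_t$ to $R_r$ must meet $R_s$. So there are no rings, and Theorem 3 applies.

In case (a), each move carries at most one edge. Number the inner edges in the order of their first moves. The right pile then always reads $R_1,R_2,\dots$ from the bottom, and we let $f(i)$ be its height after move $i$.

In case (b), each inner edge is $\{0,a,b\}$ with $a$ odd, $b$ even and $a<b$. If another is $\{0,a',b'\}$ with $a<a'$ and $b<b'$, then $a'$ and $b$ are the ends of an odd link. So the intervals $[a,b]$ are nested. Let $f(i)$ count those with $a\le i<b$. ∎

Case (a) recovers the Dyck paths of [1].

The bound in (b) cannot be raised to five. Take any bipartite graph with sides $u_1,\dots,u_s$ and $v_1,\dots,v_t$. Index $\mathcal R$ by its edges, and write $\delta(x)$ for the set of edges at $x$. The two-pile word

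$$\delta(u_1),\emptyset,\delta(u_2),\dots,\emptyset,\delta(u_s),\ \mathcal R,\ \delta(v_1),\emptyset,\delta(v_2),\dots,\emptyset,\delta(v_t),\ \mathcal R$$

gives inner edges with five vertices each. A ring avoids the three vertices with $W_i=\mathcal R$, so each of its edges passes from one half of the word to the other. Thus all rings are even, and the hypergraph is minimally unbalanced. It contains the given bipartite graph as a subhypergraph, and it has a ring whenever that graph has a cycle.

## Compositions

We now compose an arbitrary hypergraph with an odd cycle.

**Definition:** Let $B$ be a hypergraph with nonempty edges and vertices $v_1,\dots,v_m$, where $m\ge2$. Let $g_1,\dots,g_m$ be positive integers with odd sum, called *gaps*. Replace each $v_i$ by two vertices, its *bead*. Form a rim consisting of $g_1$ new vertices, the bead of $v_1$, then $g_2$ new vertices, the bead of $v_2$, and so on. Let $K$ be the set of new vertices. For each edge $E$ of $B$, take as an inner edge the union of $K$ with the beads of the vertices of $E$. The result is the *necklace* $N(B,g)$.

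**Lemma 4:** $N(B,g)$ is minimally unbalanced if and only if $B$ is balanced.

**Proof:** Choosing one vertex from each bead gives a copy of $B$, apart from edges of size at most one. So the condition is necessary.

For the converse, number the rim so that $0\in K$. A vertex of $K$ moves all of $\mathcal R$ into one layer. A bead moves a subset of this layer to the other pile and straight back. All of $\mathcal R$ changes piles at each of the $|K|-1$ vertices of $K\setminus\{0\}$, and this number is even. So the word is a two-pile word.

A link avoids $K$, so it would lie within a bead. The two vertices of a bead belong to the same inner edges, so there are no links. The arcs of a ring are therefore single vertices from distinct beads, and an odd ring gives an odd strong cycle of $B$. Apply Theorem 3. ∎

To pass to graphs, each rim edge must come from a maximal clique.

**Definition:** For a rimmed hypergraph $H$, the graph $G(H)$ has the vertices and adjacencies of $H$. In addition, each rim edge contained in an inner edge receives a new vertex, its *tip*, adjacent only to its two ends.

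**Lemma 5:** If $H$ is minimally unbalanced and $n\ge5$, then $G(H)$ is minimally unbalanced, and all its odd strong cycles have length $n$.

**Proof:** Let $V$ be the vertex set of $H$. By Lemma 1(b), every maximal clique of $G(H)$ meets $V$ in an edge of $H$. Every rim edge arises this way, so $G(H)$ is unbalanced.

Take an odd strong cycle in an induced subgraph $G'$. Each of its vertices lies in two maximal cliques, so none is a tip. Extending its cliques to $G(H)$ gives an odd strong cycle of $H$, which must be the rim. Hence $G'$ contains $V$, and every rim edge is the intersection of $V$ with a maximal clique of $G'$. For a rim edge inside an inner edge, this requires the tip. Thus $G'=G(H)$. ∎

For a graph $M$, the *necklace graph* with gaps $g$ is $G(N(B,g))$, where $B$ is the hypergraph of maximal cliques of $M$. In it, each vertex of $K$ is adjacent to all other rim vertices. Two beads are completely joined if their vertices are adjacent in $M$, and otherwise have no edges between them. Every rim edge has a tip.

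**Theorem 4:** Let $m\ge2$. Every balanced matrix with $m$ columns is a submatrix of a minimally unbalanced matrix with at most $3m+1$ columns. Every balanced graph $M$ with $m$ vertices is an induced subgraph of a minimally unbalanced graph with at most $6m+2$ vertices, which is chordal if $M$ is.

**Proof:** Take all gaps equal to $1$, except for one gap of $2$ when $m$ is even, and use Lemmas 4 and 5. Zero rows and repeated rows can be restored afterwards. Doubling a vertex into two adjacent copies preserves chordality, as does adding a universal vertex or a tip. ∎

Thus the balanced graphs are exactly the proper induced subgraphs of the minimally unbalanced graphs.

For chordal graphs, Lemma 5 has a converse. An *odd sun* is a chordal graph consisting of an odd cycle, some chords, and a tip on each edge of the cycle. Lehel and Tuza [13] proved that a chordal graph is balanced exactly when it has no induced odd sun. Odd suns need not be minimal, and the next proposition, with Theorem 3, says which ones are.

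**Proposition 2:** The minimally unbalanced chordal graphs are the odd sun on six vertices and the graphs $G(H)$, where $H$ is minimally unbalanced, $n\ge5$, and the adjacency graph of $H$ is chordal.

**Proof:** These graphs qualify, the first by inspection and the others by Lemma 5. Conversely, a minimally unbalanced chordal graph $G$ is an odd sun. Suppose its cycle has length at least five. Let $H$ have this cycle as its rim, and the maximal cliques of $G$ minus the tips as its inner edges. These cliques have at least three vertices by chordality, so $G=G(H)$.

An odd strong cycle of $H$ other than the rim omits some rim edge. It therefore survives in $G$ when the tip of that edge is deleted. So there is no such cycle. ∎

## Undecidability

A graph is *$\mathcal F$-free* if it has no induced subgraph in $\mathcal F$. For hypergraphs we use subhypergraphs instead.

An instance $P$ of Post's correspondence problem is a finite list of pairs $(u_t,v_t)$ of nonempty words over $\{0,1\}$. A *solution* is a nonempty sequence of indices with $u_{t_1}\cdots u_{t_k}=v_{t_1}\cdots v_{t_k}$. Post [14] showed that the existence of a solution is undecidable.

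**Theorem 5:** From $P$ one can compute a finite set $\mathcal F$ of graphs such that all $\mathcal F$-free graphs are chordal and

(i) if $P$ has no solution, every $\mathcal F$-free graph is balanced;

(ii) if $P$ has a solution, infinitely many $\mathcal F$-free graphs are minimally unbalanced.

One can also compute a finite set of hypergraphs for which (i) and (ii) hold with hypergraphs in place of graphs.

It is useful to compare this with perfection. Suppose the members of $\mathcal F$ have at most $r\ge2$ vertices. All chordless cycles of length at least $2r$ have the same induced subgraphs on at most $r$ vertices, and likewise for their complements. By Theorem 2, if some $\mathcal F$-free graph is imperfect, then one with at most $2r+1$ vertices is. Theorem 5 shows that for balancedness no computable function of $r$ can replace $2r+1$.

Encoding computations by forbidden substructures is a familiar method; see [7] for an example with hereditary graph classes. The difficulty here is that forbidding subgraphs cannot force anything to be present. An odd strong cycle will supply the tape, and its parity will force a starting symbol to appear.

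**Definition:** A *record* for $P$ is a cyclic word $z$ over $\{0,1,\#\}$, with a relation $\to$ on its positions, such that:

(L1) If $z_i=\#$, then $i\to i$.

(L2) If $i\to j$, then at least one of the following holds:

- $i=j$, $z_i\ne\#$ and $z_{i+1}=\#$;
- for some $t$, the word $u_t$ directly follows position $i$, the word $v_t$ directly follows position $j$, and $i+|u_t|\to j+|v_t|$.

**Lemma 6:** If some record contains $\#$, then $P$ has a solution. If $P$ has a solution, then there are arbitrarily long records with exactly one $\#$, in which $\to$ is a one-to-one partial function.

**Proof:** Let $z_0=\#$. Start from $0\to0$ and apply (L2) repeatedly. The second alternative advances both positions, and neither can reach the next $\#$. So after at least one step the first alternative holds. The indices used form a solution.

Conversely, given a solution, let $z$ be $\#$ followed by the common word, with $\#$ at position $0$. Put $|u_{t_1}\cdots u_{t_h}|\to|v_{t_1}\cdots v_{t_h}|$ for $0\le h\le k$. Repeating the solution gives longer records. ∎

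We turn each record constructed in this proof into a graph. Let $M$ have the vertices $a_0,b_0,d_0,a_1,b_1,d_1,\dots$, three for each position, and the edges $a_ib_j$ for $i\to j$. Its maximum degree is one, so it is balanced. Give $a_i,b_i,d_i$ the gaps $2,4,\gamma(z_i)$, where

$$\gamma(\#)=5,\qquad\gamma(0)=6,\qquad\gamma(1)=8 .$$

The gaps have odd sum. The resulting necklace graph is the *code* of the record. By Lemmas 4 and 5 it is minimally unbalanced. Writing $c$ for a vertex of $K$ and $p$ for a vertex of a bead, its rim is the concatenation of the *blocks*

$$\beta(z_i)=c^2\,pp\,c^4\,pp\,c^{\gamma(z_i)}\,pp .$$

The following notions recover this pattern from the graph alone.

**Definition:** In any graph, a vertex is *heavy* if its degree is at least three. A heavy vertex is *central* if it has two nonadjacent heavy neighbors. It is *peripheral* if some other heavy vertex is not adjacent to it. Two adjacent vertices are *tied* if they have a common neighbor $w$ such that some central vertex other than $w$ is not adjacent to $w$.

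A *track* is a sequence $x_1,\dots,x_k$ in which consecutive vertices are tied and $x_i\ne x_{i+2}$. Other repetitions are allowed. It *has pattern* $\pi\in\{c,p\}^k$ if $x_i$ is central whenever $\pi_i=c$, and peripheral whenever $\pi_i=p$.

Let $\ell$ be the greatest length of a word of $P$. A *segment* is a track with a pattern $\beta(s_0)\cdots\beta(s_\ell)$. We treat its blocks as positions carrying the letters $s_0,\dots,s_\ell$. For two blocks, in the same or different segments, $\to$ means that the third vertex of the first is adjacent to the ninth vertex of the second. Equality of positions means that the blocks start at the same vertex. With these conventions, (L1) makes sense for the first block of a segment, and (L2) for the first blocks of two segments.

**Rules:**

(R1) There is no induced cycle of length four, five or six, and no induced path on six vertices.

(R2) No vertex is both central and peripheral, and no five peripheral vertices are pairwise adjacent.

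(R3) There is no odd strong cycle of length less than $20$.

(R4) There is no clique $x_1,\dots,x_{20}$ with further vertices $w_1,\dots,w_{19}$ such that the neighbors of each $w_i$ in the clique are exactly $x_i,x_{i+1}$.

(R5) No track has pattern $c^9$, $cpc$ or $ppp$. No track has pattern $p\,c^f pp\,c^g pp\,c^h p$ with $1\le f,g,h\le8$, unless $\{f,g,h\}$ is $\{2,4,5\}$, $\{2,4,6\}$ or $\{2,4,8\}$.

(R6) No segment violates (L1), and no pair of segments violates (L2), at their first blocks.

**Lemma 7:** One can compute a finite set $\mathcal F$ such that a graph obeys the rules if and only if it is $\mathcal F$-free.

**Proof:** Each of the properties heavy, central, peripheral and tied is witnessed by a bounded number of vertices. Each persists when the graph is enlarged by new vertices.

The same is true of having a strong cycle $(x_1,Q_1,\dots,x_k,Q_k)$ of a given length. For each $i$ and each $x_j\notin Q_i$, keep a vertex of $Q_i$ not adjacent to $x_j$. With the $x_i$, these vertices induce a graph having a strong cycle on $x_1,\dots,x_k$.

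A violation of a rule is a bounded tuple of vertices described by equalities, inequalities, adjacencies, nonadjacencies and the properties above. None of those properties is ever required to fail. So there is a number $r$, computable from $\ell$, such that a graph breaks a rule exactly when an induced subgraph on at most $r$ vertices does. Let $\mathcal F$ consist of the graphs on at most $r$ vertices which break a rule. ∎

**Proposition 3:** Every code obeys the rules.

**Proof:** The heavy vertices are the rim vertices. The beads induce at least two disjoint cliques, each with at most four vertices and with no edges between them. Hence the central vertices are those of $K$ and the peripheral vertices are those of the beads, which gives (R2). Only tips are nonadjacent to a central vertex, so the tied pairs are exactly the rim edges.

The code is chordal because $M$ is. The four interior vertices of an induced path on six vertices would lie on the rim, but the rim vertices induce no four-vertex path. This gives (R1). The rim contains at least two blocks, so it has at least $35$ vertices, and (R3) follows from Lemma 5.

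In a violation of (R4), the clique has at least $16$ vertices in $K$. Each $w_i$ is therefore a tip, and $x_1,\dots,x_{20}$ are consecutive on the rim. Three consecutive gaps and their beads have at most $20$ vertices, so any $20$ consecutive rim vertices include at least six bead vertices. A clique has at most four, a contradiction.

Tracks run along the rim in one direction or the other, so (R5) holds. The pattern of a segment contains a gap of $4$ followed by a longer gap. So a segment runs forward and starts at the beginning of a block. Its letters and its relation $\to$ are those of the record, which gives (R6). ∎

**Proposition 4:** If an unbalanced graph $G$ obeys the rules, then $P$ has a solution.

**Proof:** By (R1), $G$ is chordal. Let $(x_1,Q_1,\dots,x_n,Q_n)$ be an odd strong cycle. By (R3), $n>20$.

1) *Every $x_i$ is heavy.* A vertex of degree two on a cycle of a chordal graph has adjacent neighbors, so it lies in only one maximal clique. But $x_i$ lies in two. It follows that if $Q_i$ contains a vertex $w_i$ which is not heavy, then the neighbors of $w_i$ are exactly $x_i$ and $x_{i+1}$.

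2) *There is a central vertex.* Otherwise every component of the graph induced by the heavy vertices is a clique, and one component contains all the $x_j$. If $Q_i$ had only heavy vertices, by maximality it would contain this component. So every $Q_i$ contains a vertex $w_i$ as in 1), contrary to (R4).

3) *Every heavy vertex is central or peripheral, and at least three of the $x_i$ are central.* By 2), there are two nonadjacent heavy vertices. A heavy vertex which is not peripheral is adjacent to both, so it is central.

The peripheral vertices induce no path on three vertices, since its middle vertex would be central, contrary to (R2). So their components are cliques, with at most four vertices each. If at most two of the $x_i$ were central, we would have $n\le10$.

4) *Every pair $x_i,x_{i+1}$ is tied.* By (R2), a central vertex is adjacent to all other heavy vertices. A maximal clique with only heavy vertices therefore contains all central vertices. By 3), no $Q_i$ does so. Thus $w_i$ exists, and it is nonadjacent to some central vertex of the cycle.

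5) *The cycle spells a record.* By 4), every walk around the cycle in a fixed direction is a track. Label its vertices $c$ or $p$. By (R5), both labels occur, each run of $p$'s has length two, and any three consecutive runs of $c$'s have lengths $2$, $4$ and one of $5,6,8$, in some order. These three kinds of run must recur with period three. So, read in a suitable direction, the cycle is a concatenation of blocks $\beta(z_i)$.

Define $\to$ on these blocks as for segments. Each block begins a segment, which may wind around the cycle. By (R6), we have a record.

The blocks $\beta(0)$ and $\beta(1)$ have even length, while $n$ is odd. So the record contains $\#$, and Lemma 6 gives a solution. ∎

**Proof of Theorem 5:** Take $\mathcal F$ from Lemma 7. Chordality follows from (R1), part (i) from Proposition 4, and part (ii) from Lemma 6 and Proposition 3.

For hypergraphs, call every vertex heavy, and call two vertices tied if they lie in an edge which misses a central vertex. Drop (R1). Let (R4) forbid $20$ pairwise adjacent vertices $x_1,\dots,x_{20}$ whose subhypergraph has all the edges $\{x_i,x_{i+1}\}$, $1\le i\le19$. Violations are again witnessed by bounded subhypergraphs and persist in larger hypergraphs, so Lemma 7 holds.

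Use the necklace itself as the code. Its only edges which miss a vertex of $K$ are the rim edges, so Proposition 3 holds with rim edges in place of tips.

In Proposition 4, step 1) is unnecessary. In step 2), the $x_j$ would be pairwise adjacent and would violate (R4) directly. In step 4), each edge of the strong cycle misses one of the three central vertices on it. Steps 3) and 5) are unchanged. ∎

A graph is *clique-perfect* if, in each induced subgraph, the largest number of disjoint maximal cliques equals the least number of vertices meeting all maximal cliques.

**Corollary:** Given a finite set $\mathcal F$ of graphs, the following questions are undecidable, even when all $\mathcal F$-free graphs are chordal.

(a) Is every $\mathcal F$-free graph balanced?

(b) Are only finitely many $\mathcal F$-free graphs minimally unbalanced?

Both remain undecidable with clique-perfection in place of balancedness.

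**Proof:** Questions (a) and (b) are covered by Theorem 5. Balanced graphs are clique-perfect [3], so it remains to show that codes are not.

In a code, each maximal clique contains at least two of the $n$ rim vertices. Hence at most $(n-1)/2$ of them are disjoint. Each vertex lies in at most two of the $n$ triangles at the tips, so at least $(n+1)/2$ vertices are needed to meet them. Thus every code is minimally clique-imperfect. ∎

## Conclusion

A minimally unbalanced matrix consists of an odd rim, a hub and a two-pile word with no odd ring. The first three conditions are easy to check. The last is as hard as balancedness itself, by Lemma 4. So the minimal objects proposed in [9] are no easier to recognize than balanced matrices, and a construction of all of them would yield all balanced matrices as submatrices.

For graphs, one can test whether a single graph is minimally unbalanced. However, no description of the whole list can let us decide which finitely defined classes it meets. In particular, the class-by-class characterizations in the literature cannot be unified into an algorithm which reports whether the list for a class is empty or finite.

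We have given an exact description of minimally unbalanced graphs only in the chordal case, and it retains the ring condition. We also leave open for which graphs $J$ question (a) becomes decidable when $\mathcal F$ is required to contain $J$.

## References

1. N. Apollonio and A. Galluccio, Minimally Unbalanced Diamond-Free Graphs and Dyck-Paths, SIAM Journal on Discrete Mathematics 29, 2015; arXiv:1406.6494.

2. C. Berge, Balanced Matrices, Mathematical Programming 2, 1972, 19-31.

3. C. Berge and M. Las Vergnas, Sur un théorème du type König pour hypergraphes, Annals of the New York Academy of Sciences 175, 1970, 32-40.

4. F. Bonomo, M. Chudnovsky and G. Durán, Partial Characterizations of Clique-Perfect Graphs I: Subclasses of Claw-Free Graphs, Discrete Applied Mathematics 156, 2008, 1058-1082.

5. F. Bonomo, G. Durán, M. C. Lin and J. L. Szwarcfiter, On Balanced Graphs, Mathematical Programming 105, 2006, 233-250.

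6. F. Bonomo, G. Durán, M. D. Safe and A. K. Wagler, Balancedness of Subclasses of Circular-Arc Graphs, Discrete Mathematics and Theoretical Computer Science 16:3, 2014, 1-22.

7. S. Braunfeld, The Undecidability of Joint Embedding and Joint Homomorphism for Hereditary Graph Classes, Discrete Mathematics and Theoretical Computer Science 21:2, 2019.

8. L. Busolini, G. Durán and M. D. Safe, Characterization and Linear-Time Recognition of Balanced Distance-Hereditary Graphs, arXiv:2607.00730, 2026.

9. O. M. Carducci, Compositions for Balanced Hypergraphs, Research Report 88-39, Department of Mathematics, Carnegie Mellon University, 1989.

10. M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, The Strong Perfect Graph Theorem, Annals of Mathematics 164, 2006, 51-229.

11. M. Conforti, G. Cornuéjols and M. R. Rao, Decomposition of Balanced Matrices, Journal of Combinatorial Theory B 77, 1999, 292-406.

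12. M. Conforti and M. R. Rao, Properties of Balanced and Perfect Matrices, Mathematical Programming 55, 1992, 35-47.

13. J. Lehel and Zs. Tuza, Neighborhood Perfect Graphs, Discrete Mathematics 61, 1986, 93-101.

14. E. L. Post, A Variant of a Recursively Unsolvable Problem, Bulletin of the American Mathematical Society 52, 1946, 264-268.

15. G. Zambelli, A Polynomial Recognition Algorithm for Balanced Matrices, Journal of Combinatorial Theory B 95, 2005, 49-67.
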